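\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\gain}{\mathsf{G}}
\newcommand{\err}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Local Randomization Is Near-Optimal for Private Release of Every Symmetric Query Class with Spare Bits}
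\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ying and Zhang measure a query-set independent private release by its minimax distortion, the mean squared error at the worst query of a class under the best mechanism and estimators. They bound this quantity for sums of row functions. We study it for arbitrary real-valued queries, assuming neither linearity nor low sensitivity. We require the class to be closed under permuting the rows and relabeling the values of each row separately, and each query to leave $b\ge1$ bits of every row unread. Then any distortion achieved by an $\epsilon$-differentially private curator is achieved within a factor of $22$ by a fixed local mechanism, unary encoding, at privacy level $41\epsilon$. For bounded $\epsilon$ and large $b$, optimized unary encoding reduces both factors to $1+O(2^{-b/2})$, uniformly in the database size, the data universe and the class. No constant-factor comparison holds for $b=0$.

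We also prove a lifting theorem for the queries that apply a given function $h$ to one arbitrary predicate of each $l$-bit row, in any order. For bounded $\epsilon$ and large $l$, their minimax distortion is the minimax risk of estimating $h$ through a binary symmetric channel of correlation $2^{-l/2}\sinh(\epsilon/2)$, up to factors $1+O(2^{-l/2})$ in the risk and in the correlation. The lower bounds extend to $(\epsilon,\delta)$-differential privacy with an additive loss proportional to $\delta$.
\end{abstract}

\section{Introduction}
A curator of sensitive data often has to publish before anyone has decided what to compute. Differential privacy \cite{DMNS} suits this situation, because a release can be analyzed any number of times at no further privacy cost. The difficulty is to choose a release that will be useful for analyses that the curator cannot foresee.

Wang, Ying and Zhang \cite{WYZ} formulated this choice as a minimax problem. The curator fixes a mechanism, each analyst applies the best estimator for her own query, and the mechanism is judged by the worst query in a large class. For sums of row-dependent functions on $n$ rows, they showed that the optimal squared error has order $1/n$ when the universe and the privacy level are fixed. Their mechanism is \emph{local}: it randomizes each row separately, and so needs no trusted curator.

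One may suspect that this is a peculiarity of sums. Analysts also ask about interactions among rows, the outcome of a test, or the output of an algorithm. A curator can correlate the noise across rows or publish nonlinear summaries, and for a task known in advance this can be exponentially better than local randomization \cite{KLNRS}. This leads to the following question: \emph{when the query is not known in advance, how much does a trusted curator help with general queries, and is one mechanism close to the best for all of them?}

In this paper we answer the question under two conditions. The first expresses the curator's ignorance. The query class must be \emph{symmetric}, i.e., closed under permuting the rows and relabeling the values of each row separately, as the statistical queries of \cite{WYZ} are. The second is that each query has $b\ge 1$ \emph{spare bits} in every row, which holds if it ignores $b$ of the row's binary attributes. Beyond this, a query may be any real function of the database. Under these conditions the curator's advantage is at most a constant factor in privacy and in distortion, and it disappears as $b$ grows.

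\subsection*{Contributions}
1) For every symmetric class with at least one spare bit, the minimax distortion at level $\epsilon$ is at least $1/22$ of the distortion of unary encoding at level $41\epsilon$. If $\tau=50e^{3\epsilon}2^{-b/2}\le1$, it is at least $1-\tau$ times the distortion of optimized unary encoding at level $(1+\tau)\epsilon$ (Theorem~\ref{thm:main}). These bounds hold for every $n$ and have no additive error, so they apply however small the distortion is. They follow from a Bayesian comparison for priors under which no row can be guessed too well from the others (Theorem~\ref{thm:bayes}).

2) For every $h\colon\{\pm1\}^n\to\mathbb R$, consider the queries that apply $h$ to one predicate of each row, in any order. For rows of $l\ge2$ bits, we bound their minimax distortion on both sides by the risk of estimating $h$ through a binary symmetric channel. For bounded $\epsilon$, the ratio of the two channel parameters tends to one as $l$ grows (Theorem~\ref{thm:lift}). This gives the exact leading term of the distortion for interaction statistics of every fixed order, in a joint regime of large $l$ and large $n$ (Corollary~\ref{cor:inter}).

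3) The lower bounds extend to approximate differential privacy with an additive loss (Proposition~\ref{prop:approx}). The spare bit cannot be dropped: without it, a curator can be better by an unbounded factor (Proposition~\ref{prop:necessary}).

\subsection*{Related Work}
Besides \cite{WYZ}, the closest earlier result is the separation of interactive from non-interactive release by Dwork et al.\ \cite{DMNS}. They use a hybrid argument over the rows to show that sums of row-dependent parities need a database of size exponential in the row length. McGregor et al.\ \cite{MMPRTV} observed that uniform data remain unpredictable given a private transcript, and deduced a lower bound for inner products. We use both ideas. These lower bounds concern sums, whereas ours compare two mechanisms on an arbitrary function. For prescribed workloads of linear queries, see \cite{BLR,ENU,Fitz}.

Ghosh, Roughgarden and Sundararajan \cite{GRS} found one mechanism that is optimal for all Bayesian users of a count. Brenner and Nissim \cite{BN} showed that this fails for sums and histograms, and suggested looking for approximate versions. The cost of serving all decision problems about one record is studied in \cite{State}. In those works the competitor is tailored to the user. Our competitor may be tailored to the class and the prior, but must serve all relabelings of the query.

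The local mechanisms in this paper are not new: they are basic RAPPOR \cite{EPK} and optimized unary encoding \cite{WBLJ}. Comparing channels on all priors and all functions is a form of the less noisy order \cite{MP}. Replacing one observation at a time is standard there and in information percolation \cite{AB}. Exposing a few random coordinates is the pinning device of \cite{Mon}. The step that gives our sharp constant is to expose a geometric number of rows, which makes the errors of the hybrid argument cancel exactly. Theorem~\ref{thm:lift} is modeled on lifting theorems for the index gadget in communication complexity \cite{RM,GPW}, although its proof is unrelated to theirs.

\subsection*{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:minimax} define the model and the distortion. Section~\ref{sec:sym} contains the main theorems. Section~\ref{sec:general} treats approximate privacy and queries without spare bits. Section~\ref{sec:app} proves the lifting theorem, and Section~\ref{sec:conclusion} lists open questions. The lemmas are proved in the appendices.

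\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|$. A function is \emph{centered} if it has mean zero. For a real random variable $G$ and an observation $O$, let $\mmse(G\mid O)=\|G-\E[G\mid O]\|^2$. Throughout, $\epsilon>0$ and
\[
k=2^l,\qquad \chi=\sinh(\epsilon/2).
\]

\section{Model}\label{sec:model}
A database is a vector $x\in\cD^n$ of rows from $\cD=\{0,1\}^l$, and a query is a function $q\colon\cD^n\to\mathbb R$. We write $x_{-i}$ for the rows other than the $i$th.

\begin{definition}
A randomized mechanism $\cM$ on $\cD^n$ is \emph{$(\epsilon,\delta)$-differentially private} if
\[
\Pr\{\cM(x)\in\mathcal K\}\le e^\epsilon\,\Pr\{\cM(x')\in\mathcal K\}+\delta
\]
for all events $\mathcal K$ and all $x,x'$ that differ in one row. It is \emph{$\epsilon$-differentially private} if this holds with $\delta=0$.
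\end{definition}

A mechanism is \emph{local} at level $\epsilon$ if it passes the rows independently through $\epsilon$-differentially private channels, which may depend on public randomness. For a channel $\cW$ on $\cD$, we also write $\cW$ for the mechanism that applies it to every row.

\begin{definition}
A \emph{relabeling} $\gamma$ is a bijection of $\cD^n$ of the form $(\gamma x)_{\pi(i)}=\sigma_i(x_i)$, where $\pi$ is a permutation of $[n]$ and $\sigma_1,\dots,\sigma_n$ are permutations of $\cD$. A query class $\cQ$ is \emph{symmetric} if $q\circ\gamma\in\cQ$ for all $q\in\cQ$ and all relabelings $\gamma$.
\end{definition}

\begin{definition}
A query has \emph{$b$ spare bits} if, for each $i$, the set $\cD$ can be partitioned into cells of at least $2^b$ values so that the query depends on $x_i$ only through its cell.
\end{definition}

For example, take any family of functions of the first $l-b$ attributes of the rows, and add all their relabelings. The resulting class is symmetric and has $b$ spare bits. Linear queries, which use the same function in every row, do not form a symmetric class.

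\section{Minimax Distortion}\label{sec:minimax}
Following \cite{WYZ}, the estimator may depend on both the query and the mechanism. Define
\[
D(\cM,q)=\inf_{\hat q}\max_{x\in\cD^n}\E\bigl[(\hat q(\cM(x))-q(x))^2\bigr],
\qquad D(\cM,\cQ)=\sup_{q\in\cQ}D(\cM,q).
\]
The \emph{minimax distortion} $\fD_\epsilon(\cQ)$ is the infimum of $D(\cM,\cQ)$ over all $\epsilon$-differentially private mechanisms. The infimum over local mechanisms is denoted by $\fL_\epsilon(\cQ)$.

In \cite{WYZ}, the release must lie in $\cD^n$ and the estimate must lie in $q(\cD^n)$. We impose neither restriction. Our lower bounds therefore hold in their setting too, while our upper bounds use a larger output alphabet.

If $\cM$ has finitely many outputs, the estimators with values in $[\min q,\max q]$ form a compact convex set on which the risk is convex. The minimax theorem then gives
\begin{equation}\label{eq:minimax}
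D(\cM,q)=\max_{\mu}\ \mmse\bigl(q(X)\mid\cM(X)\bigr),\qquad X\sim\mu,
\end{equation}
where $\mu$ ranges over all distributions on $\cD^n$.

\section{Symmetric Query Classes}\label{sec:sym}
A \emph{unary encoding} with parameters $p<p'$ reports one independent bit for each element of $\cD$. The bit of the true value is $1$ with probability $p'$, and every other bit is $1$ with probability $p$. We use two instances:
\[
\cR_\epsilon:\ p=\frac1{e^{\epsilon/2}+1},\quad p'=1-p;
\qquad\qquad
\cU_\epsilon:\ p=\frac1{e^\epsilon+1},\quad p'=\frac12 .
\]

\begin{theorem}\label{thm:main}
Let $\cQ$ be a symmetric class in which every query has $b\ge1$ spare bits. Then for all $n$, $l$ and $\epsilon$,
\begin{equation}\label{eq:const}
\frac1{22}\,D(\cR_{41\epsilon},\cQ)\le\fD_\epsilon(\cQ)\le D(\cR_\epsilon,\cQ).
\end{equation}
If $\tau=50e^{3\epsilon}2^{-b/2}\le1$, then also
\begin{equation}\label{eq:sharp}
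(1-\tau)\,D(\cU_{(1+\tau)\epsilon},\cQ)\le\fD_\epsilon(\cQ)\le D(\cU_\epsilon,\cQ).
\end{equation}
\end{theorem}

The two encodings do not depend on $\cQ$. One release is therefore near-optimal, in this sense, for all such classes at once.

\emph{Remark.} The two sides of each comparison use different privacy levels. We do not claim that the distortions at a common level have bounded ratio. The constants are not optimized; at $\epsilon=1$, the bound \eqref{eq:sharp} needs $b\ge20$.

\subsection{Upper Bound on the Minimax Distortion}
The largest likelihood ratio of a unary encoding is $p'(1-p)/(p(1-p'))$, which equals $e^\epsilon$ in both instances. This proves the upper bounds in Theorem~\ref{thm:main}. For the converse, we need to know how much one report tells the analyst.

Let $V$ have distribution $P$ on $\cD$, let $f(V)$ be centered, and put $\Delta(v)=P(v)f(v)$. The \emph{gain} of a channel $\cW$ is
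\[
\gain_\cW(P,\Delta)=\bigl\|\E[f(V)\mid\cW(V)]\bigr\|^2 .
\]
It is the reduction in mean squared error due to the report.

\begin{lemma}\label{lem:unary}
(a) The encoding $\cU_\epsilon$ satisfies
\[
\gain_{\cU_\epsilon}(P,\Delta)\ge\sum_v\frac{\chi^2\Delta(v)^2}{1+2\chi^2P(v)}.
\]
(b) Let $K=4\sinh^2(\epsilon/4)$. There are centered functions $f',f''$ with $f=f'+f''$ and
\[
\gain_{\cR_\epsilon}(P,\Delta)\ge\|f'\|^2+K\sum_v\bigl(P(v)f''(v)\bigr)^2\ge\frac K{1+K}|\Delta|^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:unary}.

\subsection{Lower Bound on the Minimax Distortion}
Call a random database $X$ \emph{$\beta$-diffuse} if $\Pr\{X_i=v\mid X_{-i}\}\le\beta$ for all $i$ and $v$. The rows may otherwise be dependent in any way.

\begin{theorem}\label{thm:bayes}
Let $l\ge2$, let $X$ be $\beta$-diffuse with $\beta<1$, and let $\gamma$ be an independent uniform relabeling. For a query $q$ and an $\epsilon$-differentially private mechanism $\cM$, put
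\[
\err^*=\mmse\bigl(q(X)\mid\gamma,\cM(\gamma X)\bigr).
\]
\begin{enumerate}
\item[(i)] If $\tau=50e^{3\epsilon}\sqrt\beta\le1$, then
$\err^*\ge(1-\tau)\mmse\bigl(q(X)\mid\cU_{(1+\tau)\epsilon}(X)\bigr)$.
\item[(ii)] If $\epsilon\le\frac14\sqrt{1-\beta}$ and $\epsilon'\ge10\epsilon/\sqrt{1-\beta}$, then
$\err^*\ge\frac{1-\beta}{11}\mmse\bigl(q(X)\mid\cR_{\epsilon'}(X)\bigr)$.
\item[(iii)] If $\epsilon'\ge12\epsilon+2\ln\frac6{1-\beta}$, then
$\err^*\ge\mmse\bigl(q(X)\mid\cR_{\epsilon'}(X)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An estimator for $q\circ\gamma^{-1}$, applied to $\cM(\gamma X)$, estimates $q(X)$. Hence for every $q$ in a symmetric class and every distribution of $X$,
\begin{equation}\label{eq:orbit}
\err^*\le D(\cM,\cQ).
\end{equation}

If $l=1$, a query with a spare bit is constant, so assume $l\ge2$. Fix $q\in\cQ$ and a unary encoding. The expression maximized in \eqref{eq:minimax} is concave in $\mu$. It is also unchanged by permuting the values within the cells of any row. Averaging a maximizer over these permutations therefore gives another maximizer. Under it, $X_i$ is uniform within its cell given $X_{-i}$, so $X$ is $2^{-b}$-diffuse.

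Part (i) and \eqref{eq:orbit} now give \eqref{eq:sharp}. For \eqref{eq:const}, take $\beta=1/2$ and $\epsilon'=41\epsilon$. Part (ii) applies if $\epsilon\le1/(4\sqrt2)$. Otherwise $12\epsilon+2\ln12\le41\epsilon$, and part (iii) applies.
\end{proof}

We turn to Theorem~\ref{thm:bayes}. The relabeled database $\gamma X$ is uniform and independent of $X$, and so the release alone says nothing about $X$. The analyst learns about $X$ through the $n$ permutations that connect its rows to those of $\gamma X$. We first bound what one such permutation reveals.

A \emph{link} with parameters $(\beta,\epsilon)$ is a triple $(V,U,\sigma)$ with the following properties:
\begin{itemize}
\item $V$ and $U$ take values in $\cD$, and $P(v)=\Pr\{V=v\}\le\beta$ for all $v$;
\item $\Pr\{U=u\mid V\}\le e^\epsilon\Pr\{U=u'\mid V\}$ for all $u,u'$;
\item given $(V,U)$, the permutation $\sigma$ of $\cD$ is uniform subject to $\sigma(V)=U$.
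\end{itemize}
For a centered function $f(V,U)$, write
\[
\Pi f=\E[f\mid\sigma],\qquad f_1=\E[f\mid V],\qquad f_2=f-f_1,\qquad \Delta(v)=P(v)f_1(v).
\]

\begin{lemma}\label{lem:link}
Let $l\ge2$, $\beta<1$, $\theta=e^{3\epsilon}\sqrt\beta$ and $\zeta=(1-\beta)e^{-4\epsilon}/2$. For every link and every centered $f$,
\begin{align}
\|\Pi f\|^2&\le2e^{2\epsilon}\,\E\sum_v\bigl(\Pr\{V=v\mid U\}f(v,U)\bigr)^2,\label{eq:linkA}\\
\|\Pi f\|^2&\le\min\{2\theta^2,\ 1-\zeta\}\,\|f\|^2,\label{eq:linkB}\\
\|\Pi f_1\|^2&\le\min\{1+48\theta,\ 2e^\epsilon\}\,\chi^2|\Delta|^2.\label{eq:linkC}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:link}. Apply \eqref{eq:linkB} to $f_2$, and combine it with \eqref{eq:linkC} through the inequality $(y+z)^2\le y^2/\lambda+z^2/(1-\lambda)$. This gives
\begin{equation}\label{eq:step}
\|\Pi f\|^2\le A|\Delta|^2+\kappa\|f_2\|^2
\end{equation}
for each of the following two choices:
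\begin{align}
A&=(1+50\theta)\chi^2, &\kappa&=4\theta &&\text{(if $\theta\le1/50$, with $\lambda=1/(1+\theta)$)},\label{eq:pair1}\\
A&=4e^\epsilon\chi^2/\zeta, &\kappa&=1-\zeta/2 &&\text{(with $\lambda=\zeta/2$)}.\label{eq:pair2}
\end{align}

The first term in \eqref{eq:step} matches the gain of a local report. The second arises because the release can correlate different rows. There are $n$ links, and the next lemma shows that their second terms together cost only one factor $1-\kappa$.

Let $\mu$ be the distribution of $X$. Call $(P,\Delta)$ \emph{admissible} if, for some $i$ and some distribution of the form $\nu(x)=\mu(x)\psi(x_{-i})$,
\[
P(v)=\nu\{X_i=v\},\qquad\Delta(v)=\Cov_\nu\bigl(q(X),\mathbf 1\{X_i=v\}\bigr).
\]
Such a reweighting preserves the law of $X_i$ given $X_{-i}$. In particular, $P(v)\le\beta$.

\begin{lemma}\label{lem:hybrid}
In the setting of Theorem~\ref{thm:bayes}, let $\cW$ be a channel on $\cD$.

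(a) Suppose that \eqref{eq:step} holds for all links and all centered $f$, with $0<\kappa<1$. Suppose also that $\gain_\cW(P,\Delta)\ge A|\Delta|^2$ for all admissible pairs. Then
\[
\err^*\ge(1-\kappa)\mmse\bigl(q(X)\mid\cW(X)\bigr).
\]

(b) Suppose that $\|\Pi f\|\le\|\E[f\mid U,\cW(V)]\|$ for all links and all centered $f$. Then $\err^*\ge\mmse\bigl(q(X)\mid\cW(X)\bigr)$.
\end{lemma}

The proof is in Appendix~\ref{app:hybrid}. It removes the permutations one at a time. In place of each, the analyst receives a local report of $V$ and the exact value of $U$. Revealing $U$ is harmless in the end, because $\gamma X$ is independent of $X$. The term $\|f_2\|^2$ is the benefit of revealing $U$ to an analyst who has been shown one more row of $X$. If she is shown $a$ rows with probability proportional to $\kappa^a$, this benefit cancels the second term of \eqref{eq:step}.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
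(i) Here $\tau=50\theta$. Let $\chi'=\sinh((1+\tau)\epsilon/2)$. Convexity gives $\chi'\ge(1+\tau)\chi$, and $2\beta\chi'^2\le\beta e^{2\epsilon}/2\le\tau$. By Lemma~\ref{lem:unary}(a), the gain of $\cU_{(1+\tau)\epsilon}$ on admissible pairs is at least $(1+\tau)\chi^2|\Delta|^2$. Apply Lemma~\ref{lem:hybrid}(a) with \eqref{eq:pair1}.

(ii) Let $y=\epsilon^2/(1-\beta)\le1/16$. Since $\chi^2\le\epsilon^2e^\epsilon/4$ and $\epsilon\le1/4$, the choice \eqref{eq:pair2} satisfies
\[
A\le2e^{6\epsilon}y\le9y,\qquad 1-\kappa\ge\frac{1-\beta}{4e}\ge\frac{1-\beta}{11}.
\]
Also $K=4\sinh^2(\epsilon'/4)\ge\epsilon'^2/4\ge25y$, so $K/(1+K)\ge9y$. Apply Lemmas~\ref{lem:unary}(b) and~\ref{lem:hybrid}(a).

(iii) Now $K\ge e^{\epsilon'/2}-2\ge2e^{2\epsilon}/\zeta$. Fix a link and a centered $f$, and put $f_0=\E[f\mid U]$. Apply Lemma~\ref{lem:unary}(b) to $f-f_0$, conditionally on $U$. This gives $f=f_0+f'+f''$, with $f'$ and $f''$ centered given $U$, such that
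\[
\bigl\|\E[f\mid U,\cR_{\epsilon'}(V)]\bigr\|^2\ge\|f_0+f'\|^2+KH,
\]
where $H=\E\sum_v(\Pr\{V=v\mid U\}f''(v,U))^2$. By \eqref{eq:linkB}, \eqref{eq:linkA} and the Cauchy--Schwarz inequality,
\[
\|\Pi f\|^2\le\Bigl(\sqrt{1-\zeta}\,\|f_0+f'\|+\sqrt{2e^{2\epsilon}H}\Bigr)^2
\le\Bigl(1-\zeta+\frac{2e^{2\epsilon}}K\Bigr)\bigl(\|f_0+f'\|^2+KH\bigr).
\]
The first factor on the right is at most $1$, so Lemma~\ref{lem:hybrid}(b) applies.
\end{proof}

\section{Generalization}\label{sec:general}

\subsection{Approximate Differential Privacy}
Each step of the hybrid argument uses privacy in a single row. This allows a small $\delta$ without any change in the privacy constants.

\begin{prop}\label{prop:approx}
Suppose that each query takes values in an interval of length $L$. Then the lower bounds of Lemma~\ref{lem:hybrid} and Theorems~\ref{thm:main}, \ref{thm:bayes} and~\ref{thm:lift} hold for $(\epsilon,\delta)$-differentially private mechanisms, after subtracting $4n2^l(1+1/\epsilon)\delta L^2$.
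\end{prop}

The proof is in Appendix~\ref{app:approx}.

\subsection{Queries Without Spare Bits}
The next example shows that Theorem~\ref{thm:main} fails for $b=0$, whatever the constants. Its mechanism is a version of the noisy parity sketch of Pagh and Stausholm \cite{PS}, which builds on \cite{KOR}. Let $\dist$ denote Hamming distance on $\cD^n$.

\begin{prop}\label{prop:necessary}
For an integer $r\ge2$, let $\cQ$ be the symmetric class of the queries $q_z(x)=(1-1/r)^{\dist(x,z)}$, $z\in\cD^n$. Then $\fD_\epsilon(\cQ)\le2\coth^2(\epsilon/2)/r$ for all $n$. In contrast, for every fixed $\epsilon'$,
\[
\liminf_{n\to\infty}\fL_{\epsilon'}(\cQ)\ge(1-e^{-r})^2/4 .
\]
\end{prop}

\begin{proof}
Assign the rows independently and uniformly to $r$ groups, and draw independent uniform signs $s_{i,v}$. Publish the groups and the signs. For each group, also publish $\prod_i s_{i,x_i}$ over its rows, flipped with probability $1/(1+e^\epsilon)$. A row affects only one of these bits, so the mechanism is $\epsilon$-differentially private.

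The analyst multiplies each bit by $\coth(\epsilon/2)\prod_i s_{i,z_i}$ and averages. Given the groups, the terms are independent and have variance at most $\coth^2(\epsilon/2)$. The conditional mean of a term is the indicator that $x$ and $z$ agree on its group. These indicators have mean $q_z(x)$, and their covariances are nonpositive because $1-2/r\le(1-1/r)^2$. The distortion is thus at most $(\coth^2(\epsilon/2)+1)/r$.

For the second claim, form $X$ by changing each row of $z$ independently with probability $p=r^2/n$. Then $q_z(z)=1$ and $\E q_z(X)=(1-p/r)^n\le e^{-r}$. Under a local mechanism, the chi-squared divergence between the outputs on $X$ and on $z$ is at most $(1+p^2e^{\epsilon'})^n-1$, which tends to zero. An estimator, clipped to $[0,1]$, therefore has the same mean in the two cases up to $o(1)$. In one of them its bias is at least $(1-e^{-r})/2-o(1)$.
\end{proof}

\emph{Remark.} For queries that change by at most $1/n$ with each row, Theorem~\ref{thm:bayes} still gives an additive comparison without spare bits. Let $l\ge2$ and $1/n\le\eta\le1/2$. Before applying $\cR_{\epsilon'}$, replace each row with probability $\eta$ by a uniform different value. This makes every prior $(1-\eta)$-diffuse and moves the answer by at most $2\eta$ in $L^2$. By part (iii), \eqref{eq:minimax} and \eqref{eq:orbit}, a symmetric class of such queries has $\sqrt{\fL_{\epsilon'}}\le\sqrt{\fD_\epsilon}+2\eta$ for $\epsilon'=12\epsilon+2\ln(6/\eta)$.

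\section{Application}\label{sec:app}

\subsection{Arbitrary Functions of Row Predicates}
A statistical query evaluates a function of each row and adds the results. We now replace the sum by any $h\colon\{\pm1\}^n\to\mathbb R$. Let $\cQ_h$ be the symmetric class of all queries
\[
q(x)=h\bigl(\varphi_1(x_{\pi(1)}),\dots,\varphi_n(x_{\pi(n)})\bigr),
\]
where $\pi$ is a permutation of $[n]$ and the $\varphi_i\colon\cD\to\{\pm1\}$ are arbitrary predicates.

A binary symmetric channel of \emph{correlation} $r\in[0,1]$ multiplies its input by an independent sign of mean $r$. Let $B_h(r)$ be the minimax mean squared error for estimating $h(z)$ when every coordinate of $z$ is seen through this channel. This quantity is nonincreasing in $r$ and involves no privacy constraint.

\begin{theorem}\label{thm:lift}
Let $l\ge2$ and $\rho=2^{-l/2}\sinh(\epsilon/2)$. For every $n$ and $h$,
\begin{equation}\label{eq:lift1}
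\frac{e^{-4\epsilon}}8\,B_h\bigl(\min\{1,4e^{5\epsilon/2}\rho\}\bigr)\le\fD_\epsilon(\cQ_h)\le B_h\biggl(\frac{\rho}{\sqrt{1+3\rho^2}}\biggr).
\end{equation}
If $\tau=50e^{3\epsilon}2^{-(l-1)/2}\le1$, then
\begin{equation}\label{eq:lift2}
(1-\tau)\,B_h\bigl((1+\tau)\rho\bigr)\le\fD_\epsilon(\cQ_h)\le B_h\bigl((1-\tau)\rho\bigr).
\end{equation}
The mechanism $\cU_\epsilon$ achieves both upper bounds.
\end{theorem}

\begin{proof}
Let $\cW$ send $\varphi(V)$ through the channel of correlation $r<1$. Its output is binary, so the conditional expectation is the linear regression, and
\begin{equation}\label{eq:bsc}
\gain_\cW(P,\Delta)=\frac{r^2\langle\Delta,\varphi\rangle^2}{1-r^2(\E\varphi(V))^2}.
\end{equation}

For the upper bounds, take $r^2=\rho^2/(1+3\rho^2)$. Lemma~\ref{lem:unary}(a) and the Cauchy--Schwarz inequality give, for every predicate $\varphi$,
\[
\gain_{\cU_\epsilon}(P,\Delta)\ge\frac{\chi^2\langle\Delta,\varphi\rangle^2}{k+2\chi^2}
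=\frac{r^2\langle\Delta,\varphi\rangle^2}{1-r^2}\ge\gain_\cW(P,\Delta).
\]
Fix $q\in\cQ_h$ and any prior. Replace the unary reports by noisy predicate values, one row at a time. By the last inequality, applied conditionally on the other $n-1$ observations, no replacement decreases the mean squared error. The final error is at most $B_h(r)$, so \eqref{eq:minimax} gives $D(\cU_\epsilon,q)\le B_h(r)$. If $\tau\le1$, then $3\rho^2\le\tau$ and hence $r\ge(1-\tau)\rho$.

For the lower bounds, fix a predicate $\varphi$ that takes each sign $k/2$ times. Let $(A,\kappa)$ satisfy \eqref{eq:step} for some $\beta\in[2/k,1)$, and put $r=\sqrt{A/k}$. Since $B_h(1)=0$, we may assume $r<1$. Draw $Z$ from a least favorable prior for $B_h(r)$. Given $Z$, draw each $X_i$ independently and uniformly from $\varphi^{-1}(Z_i)$. Then $X$ is $(2/k)$-diffuse. Take $q(x)=h(\varphi(x_1),\dots,\varphi(x_n))$.

In an admissible pair, $\Delta$ is constant on each of the two cells of $\varphi$ and sums to zero. It is therefore a multiple of $\varphi$, and $\langle\Delta,\varphi\rangle^2=k|\Delta|^2$. By \eqref{eq:bsc}, $\gain_\cW(P,\Delta)\ge A|\Delta|^2$. Lemma~\ref{lem:hybrid}(a) and \eqref{eq:orbit} yield
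\[
\fD_\epsilon(\cQ_h)\ge(1-\kappa)B_h\bigl(\sqrt{A/k}\bigr).
\]
The choice \eqref{eq:pair2} with $\beta=1/2$ gives \eqref{eq:lift1}. The choice \eqref{eq:pair1} with $\beta=2/k$ gives \eqref{eq:lift2}.
\end{proof}

Thus every squared-error lower bound for the binary symmetric channel becomes a lower bound against all private curators.

\subsection{Interaction Statistics}
Suppose that the analyst divides $n=md$ individuals into $m$ groups of size $d$, such as households. She asks for the average interaction of their predicates:
\[
h_d(z)=\frac1m\sum_{j=1}^m\ \prod_{i=(j-1)d+1}^{jd}z_i .
\]
A curator who is told the query can answer it with distortion $8/(m\epsilon)^2$ by adding Laplace noise. The cost of not being told is exponential in $d$.

\begin{corollary}\label{cor:inter}
Fix $d$. Suppose that $l\to\infty$, that $\epsilon$ is bounded above, and that $m\rho^{2d}\to\infty$. Then
\[
\fD_\epsilon(\cQ_{h_d})=\frac{1+o(1)}m\biggl(\frac{2^l}{\sinh^2(\epsilon/2)}\biggr)^d .
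\]
\end{corollary}

\begin{proof}
Applying $r^{-d}h_d$ to the channel output gives an unbiased estimator, so $B_{h_d}(r)\le1/(mr^{2d})$.

For a lower bound, draw $t\in[-1,1]$ with density $\cos^2(\pi t/2)$, which has Fisher information $\pi^2$. Given $t$, draw the groups independently with probability mass function $2^{-d}(1+t\prod_i z_i)$. The channel replaces $t$ by $tr^d$ in this formula. Each observed group thus has Fisher information at most $r^{2d}/(1-r^{2d})$. By the van Trees inequality \cite{GL}, the Bayes risk for $t$ is at least the reciprocal of the total information. Since $\|h_d(Z)-t\|^2\le1/m$,
\[
\sqrt{B_{h_d}(r)}\ge\biggl(\frac{mr^{2d}}{1-r^{2d}}+\pi^2\biggr)^{-1/2}-m^{-1/2}.
\]
Hence $B_{h_d}(r)=(1+o(1))/(mr^{2d})$ when $r\to0$ and $mr^{2d}\to\infty$. Now apply \eqref{eq:lift2}, in which $\tau\to0$.
\end{proof}

\emph{Remark.} The case $d=1$ covers the statistical queries $\frac1n\sum_i\varphi_i(x_i)$ with row functions in $[0,1]$, because $\sqrt{D(\cM,q)}$ is convex in $q$. In the regime of the corollary, their minimax distortion is $(1+o(1))\,2^le^\epsilon/(n(e^\epsilon-1)^2)$. The joint dependence on $n$, $l$ and $\epsilon$ was left open in \cite{WYZ}.

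\section{Conclusion and Future Work}\label{sec:conclusion}
For symmetric query classes with a spare bit, a trusted curator improves on unary encoding by at most constant factors in privacy and distortion. At bounded $\epsilon$, both factors tend to one as the number of spare bits grows. For functions of row predicates, the minimax problem over all private mechanisms reduces to estimation through a binary symmetric channel.

Three questions remain. Without spare bits, is there a single mechanism, necessarily not local, that is near-optimal for every symmetric class? If only relabelings common to all rows are allowed, does the noisy histogram play the role of unary encoding? Finally, our comparisons use optimal estimators, and we do not know for which classes they can be computed efficiently.

\begin{thebibliography}{99}
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
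\bibitem{WYZ} W.~Wang, L.~Ying, and J.~Zhang, ``A minimax distortion view of differentially private query release,'' arXiv:1402.3384, 2014.
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' in \emph{Proc. FOCS}, 2008.
\bibitem{MMPRTV} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan, ``The limits of two-party differential privacy,'' in \emph{Proc. FOCS}, 2010.
\bibitem{BLR} A.~Blum, K.~Ligett, and A.~Roth, ``A learning theory approach to non-interactive database privacy,'' in \emph{Proc. STOC}, 2008.
\bibitem{ENU} A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. STOC}, 2020.
\bibitem{Fitz} J.~Fitzsimons, ``Pure-DP statistical query release at the conjectured square-root rate,'' arXiv:2607.20418, 2026.
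\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' in \emph{Proc. STOC}, 2009.
\bibitem{BN} H.~Brenner and K.~Nissim, ``Impossibility of differentially private universally optimal mechanisms,'' in \emph{Proc. FOCS}, 2010.
\bibitem{State} ``Releasing one private state to decision-makers with unknown utilities,'' arXiv:2612.08562, 2026.
\bibitem{EPK} \'U.~Erlingsson, V.~Pihur, and A.~Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{Proc. CCS}, 2014.
\bibitem{WBLJ} T.~Wang, J.~Blocki, N.~Li, and S.~Jha, ``Locally differentially private protocols for frequency estimation,'' in \emph{Proc. USENIX Security}, 2017.
\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a, ``An information-percolation bound for spin synchronization on general graphs,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020.
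\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{RM} R.~Raz and P.~McKenzie, ``Separation of the monotone NC hierarchy,'' \emph{Combinatorica}, vol.~19, 1999.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{PS} R.~Pagh and N.~M. Stausholm, ``Efficient differentially private $F_0$ linear sketching,'' arXiv:2001.11932, 2020.
\bibitem{KOR} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani, ``Efficient search for approximate nearest neighbor in high dimensional spaces,'' in \emph{Proc. STOC}, 1998.
\bibitem{GL} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{Hoe} W.~Hoeffding, ``A combinatorial central limit theorem,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.
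\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:unary}}\label{app:unary}
\begin{proof}
Let $\xi_v$ be the reported bit of $v$, minus $p$, divided by $p'-p$. Given $V$, the $\xi_v$ are independent with means $\mathbf 1\{V=v\}$. For $c\in\mathbb R^{\cD}$, put $\phi=\sum_vc_v\xi_v$. The conditional expectation is at least as good an estimator of $f(V)$ as $\phi-\E\phi$, so
\[
\gain(P,\Delta)\ge2\Cov(f(V),\phi)-\Var\phi=2\langle c,\Delta\rangle-\Var\phi .
\]

(a) Under $\cU_\epsilon$, we have $\Var(\xi_v\mid V)=\chi^{-2}+\mathbf 1\{V=v\}$. Hence
\[
\Var\phi=\Var(c_V)+\sum_vc_v^2\bigl(\chi^{-2}+P(v)\bigr)\le\sum_vc_v^2\bigl(\chi^{-2}+2P(v)\bigr).
\]
Take $c_v=\Delta(v)/(\chi^{-2}+2P(v))$.

(b) Under $\cR_\epsilon$, we have $\Var(\xi_v\mid V)=1/K$, so $\Var\phi=\Var(c_V)+|c|^2/K$. The maximizer of $2\langle c,\Delta\rangle-\Var\phi$ satisfies
\[
\Delta(v)=P(v)(c_v-\E c_V)+c_v/K,
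\]
and the maximum equals $\Var(c_V)+|c|^2/K$. Put $f'(v)=c_v-\E c_V$ and $f''=f-f'$. Then $P(v)f''(v)=c_v/K$, which proves the first inequality. For the second, let $\Delta'=Pf'$ and $\Delta''=Pf''$. Then $\|f'\|^2\ge|\Delta'|^2$, and $|\Delta|^2\le(1+1/K)(|\Delta'|^2+K|\Delta''|^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:link}}\label{app:link}
\begin{proof}
Let $w_v(u)=k\Pr\{U=u\mid V=v\}$, with $w_v\equiv1$ if $P(v)=0$. Each $w_v$ has uniform average $1$ and takes values in $[t,e^\epsilon t]$, where $t\le1$ is its minimum. Therefore $e^{-\epsilon}\le w_v\le e^\epsilon$, the range of $w_v$ has length at most $e^\epsilon-1$, and
\begin{equation}\label{eq:wvar}
\frac1k\sum_u(w_v(u)-1)^2\le(e^\epsilon t-1)(1-t)\le\frac{(e^\epsilon-1)^2}{4e^\epsilon}=\chi^2 .
\end{equation}

Write $\E_0$ and $\Var_0$ for expectation and variance under a uniform permutation. Define
\[
\Lambda(\sigma)=\sum_vP(v)w_v(\sigma v),\qquad N_f(\sigma)=\sum_vP(v)w_v(\sigma v)f(v,\sigma v).
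\]
The permutation in the link has density $\Lambda\in[e^{-\epsilon},e^\epsilon]$ with respect to the uniform law. Moreover
\[
\Pi f=N_f/\Lambda,\qquad\|\Pi f\|^2=\E_0[N_f^2/\Lambda],\qquad\E_0N_f=\E f=0 .
\]
We use Hoeffding's formula \cite{Hoe}: for any array $a$,
\begin{equation}\label{eq:hoeff}
\Var_0\Bigl(\sum_va(v,\sigma v)\Bigr)=\frac1{k-1}\sum_{v,u}\tilde a(v,u)^2\le\frac1{k-1}\sum_{v,u}a(v,u)^2 ,
\end{equation}
where $\tilde a$ is the orthogonal projection of $a$ onto the arrays with zero row and column sums.

\emph{Proof of \eqref{eq:linkA} and the first bound in \eqref{eq:linkB}.}
Let $p(v,u)=P(v)w_v(u)/k$ be the joint distribution of $(V,U)$. By \eqref{eq:hoeff},
\[
\|\Pi f\|^2\le e^\epsilon\E_0N_f^2\le2e^\epsilon k\sum_{v,u}p(v,u)^2f(v,u)^2 .
\]
Writing $p(v,u)=\Pr\{U=u\}\Pr\{V=v\mid U=u\}$ and using $k\Pr\{U=u\}\le e^\epsilon$ gives \eqref{eq:linkA}. Using $kp(v,u)\le\beta e^\epsilon$ instead gives $\|\Pi f\|^2\le2\beta e^{2\epsilon}\|f\|^2\le2\theta^2\|f\|^2$.

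\emph{Proof of the second bound in \eqref{eq:linkB}.}
Given $\sigma$, the event $V=v$ has probability $P(v)w_v(\sigma v)/\Lambda$. Expressing the conditional variance through two independent copies gives
\[
\|f\|^2-\|\Pi f\|^2\ge\frac{e^{-3\epsilon}}2\sum_{v\ne v'}P(v)P(v')\,\E_0\bigl(f(v,\sigma v)-f(v',\sigma v')\bigr)^2 .
\]
Let $\bar f_v$ and $s_v^2$ be the mean and variance of $f(v,\cdot)$ under the uniform law. For $v\ne v'$, the pair $(\sigma v,\sigma v')$ is a sample without replacement. The covariance of the two terms is therefore at most $s_vs_{v'}/(k-1)\le(s_v^2+s_{v'}^2)/4$. So the last expectation is at least $(\bar f_v-\bar f_{v'})^2+(s_v^2+s_{v'}^2)/2$, and
\begin{align*}
\|f\|^2-\|\Pi f\|^2&\ge e^{-3\epsilon}\Bigl(\Var(\bar f_V)+\frac12\sum_vP(v)(1-P(v))s_v^2\Bigr)\\
&\ge\frac{(1-\beta)e^{-3\epsilon}}2\bigl(\Var(\bar f_V)+\E s_V^2\bigr).
\end{align*}
The last bracket is the variance of $f$ under the law $P(v)/k$. Since $p(v,u)\le e^\epsilon P(v)/k$, it is at least $e^{-\epsilon}\|f\|^2$.

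\emph{Proof of \eqref{eq:linkC}.}
Since $\sum_v\Delta(v)=0$,
\[
N:=N_{f_1}=\sum_v\Delta(v)(w_v(\sigma v)-1).
\]
By \eqref{eq:wvar} and \eqref{eq:hoeff},
\[
\E_0N^2\le\frac k{k-1}\chi^2|\Delta|^2,\qquad\E_0(\Lambda-1)^2\le2\chi^2\sum_vP(v)^2\le2\beta\chi^2 .
\]
The bound $2e^\epsilon\chi^2|\Delta|^2$ follows from $\Lambda\ge e^{-\epsilon}$.

For the other bound we need a fourth moment. Expose the values $\sigma v$ in order of nonincreasing $|\Delta(v)|$. Two choices of the next value can be coupled by a transposition that also changes the image of one later element. The corresponding martingale difference of $N$ is thus at most $2(e^\epsilon-1)|\Delta(v)|$ in absolute value. By Azuma's inequality, $|N|>t$ has probability at most $2e^{-t^2/(2s^2)}$, where $s^2=16e^\epsilon\chi^2|\Delta|^2$. Integration gives $\E_0N^4\le16s^4$.

Finally, $1/\Lambda\le1+e^\epsilon|\Lambda-1|$, so the Cauchy--Schwarz inequality gives
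\[
\E_0\frac{N^2}\Lambda\le\Bigl(\frac k{k-1}+64e^{2\epsilon}\chi\sqrt{2\beta}\Bigr)\chi^2|\Delta|^2 .
\]
Since $\beta\ge1/k$, the first term in the bracket is at most $1+2\theta$. Since $\chi\le e^{\epsilon/2}/2$, the second is at most $46\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hybrid}}\label{app:hybrid}
\begin{proof}
\emph{The experiments.}
Let $G=q(X)$, and let $S_i=\cW(X_i)$ be the local reports. Independently, draw two uniform orderings $I$ and $J$ of $[n]$ and uniform permutations $\sigma_1,\dots,\sigma_n$ of $\cD$. Put $U_s=\sigma_s(X_{I_s})$. The database with $U_s$ in position $J_s$ is $\gamma X$ for a uniform relabeling $\gamma$. Let $Y$ be the output of $\cM$ on this database. Two facts follow from the construction.
\begin{enumerate}
\item[(F1)] The three blocks $(X,S)$, $I$ and $(J,U_1,\dots,U_n,Y)$ are independent.
\item[(F2)] Given these blocks, the $\sigma_s$ are independent, and each is uniform subject to $\sigma_s(X_{I_s})=U_s$.
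\end{enumerate}

For $0\le a\le s\le n$, define the observation
\[
O(s,a)=\bigl(I,\,J,\,Y,\ (\sigma_t)_{t>s},\ (U_t)_{t\le s},\ (X_{I_t})_{t\le a},\ (S_{I_t})_{a<t\le s}\bigr).
\]
In it, $s$ permutations have been removed and $a$ rows of $X$ are exposed. For $s\ge1$, let $O^-(s,a)$ be the same observation without $U_s$. Put
\[
\err(s,a)=\mmse(G\mid O(s,a)),\qquad\Gamma(s,a)=\mmse(G\mid O^-(s,a))-\err(s,a)\ge0 .
\]
Since $O(0,0)$ determines $(\gamma,Y)$, we have $\err^*\ge\err(0,0)$. By (F1), $\err(n,0)=\mmse(G\mid S)$.

\emph{One step.}
Fix $a<s$. Let $T$ be $O(s-1,a)$ without $\sigma_s$, and let $V=X_{I_s}$. We check that $(V,U_s,\sigma_s)$ is a link conditionally on $T$.

By (F1) and (F2), the likelihood of $T$ as a function of $x$ does not involve $x_{I_s}$. The posterior of $X$ therefore has the form $\mu(x)\psi(x_{-I_s})$, and $\Pr\{V=v\mid T\}\le\beta$.

Next, let $F=(X,S,I,J,(\sigma_t)_{t\ne s})$. Given $F$, the value $U_s$ is uniform and all other rows of $\gamma X$ are fixed. By privacy and Bayes' rule, the probabilities of any two values of $U_s$ given $(F,Y)$ are within a factor $e^\epsilon$. The pair $(T,V)$ is a function of $(F,Y)$, so the same holds given $(T,V)$.

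The third property of a link is (F2), which also shows that $\sigma_s$ is independent of $G$ given $(T,V,U_s)$.

Conditionally on $T$, set
\[
f(V,U_s)=\E[G\mid T,V,U_s]-\E[G\mid T].
\]
The associated pair $(P,\Delta)$ is admissible. Observing $\sigma_s$ reduces the conditional mean squared error by $\|\Pi f\|^2$. Observing $S_{I_s}$ reduces it by $\gain_\cW(P,\Delta)$. Observing $U_s$ after $V$ reduces it by $\|f_2\|^2$. Observing $(U_s,S_{I_s})$ reduces it by $\|\E[f\mid U_s,S_{I_s}]\|^2$.

\emph{Part (b).}
Take $a=0$. The hypothesis gives $\err(s-1,0)\ge\err(s,0)$ for every $s$, which proves the claim.

\emph{Part (a).}
Averaging \eqref{eq:step} over $T$ and using the hypothesis on $\cW$, we get
\begin{equation}\label{eq:four}
\err(s-1,a)\ge\mmse(G\mid T,S_{I_s})-\kappa\bigl[\mmse(G\mid T,V)-\mmse(G\mid T,V,U_s)\bigr].
\end{equation}
Here $(T,S_{I_s})$ is $O^-(s,a)$. By (F1) and (F2), exchanging $I_{a+1}$ and $I_s$ preserves the joint law of the three blocks and $(\sigma_t)_{t>s}$. This exchange turns $(T,V)$ into $O^-(s,a+1)$, and $(T,V,U_s)$ into $O(s,a+1)$. The bracket in \eqref{eq:four} is therefore $\Gamma(s,a+1)$, and
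\begin{equation}\label{eq:rec1}
\err(s-1,a)\ge\err(s,a)+\Gamma(s,a)-\kappa\,\Gamma(s,a+1).
\end{equation}
We also have $\mmse(G\mid T,S_{I_s})\ge\mmse(G\mid T,V)$. Using this in \eqref{eq:four} with $a=s-1$ gives
\begin{equation}\label{eq:rec2}
\err(s-1,s-1)\ge\err(s,s)+(1-\kappa)\Gamma(s,s).
\end{equation}

Define the weighted average
\[
\Phi_s=\sum_{a=0}^{s-1}(1-\kappa)\kappa^a\,\err(s,a)+\kappa^s\,\err(s,s).
\]
Add the inequalities \eqref{eq:rec1} with weights $(1-\kappa)\kappa^a$ for $0\le a<s$, and \eqref{eq:rec2} with weight $\kappa^s$. The left sides sum to $\Phi_{s-1}$. On the right, the terms in $\Gamma$ telescope:
\[
\Phi_{s-1}\ge\Phi_s+(1-\kappa)\bigl[\Gamma(s,0)-\kappa^s\Gamma(s,s)\bigr]+(1-\kappa)\kappa^s\Gamma(s,s)\ge\Phi_s .
\]
All terms of $\Phi_n$ are nonnegative, so
\[
\err^*\ge\Phi_0\ge\Phi_n\ge(1-\kappa)\,\err(n,0). \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
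\begin{proof}
Let $t=k\delta/\epsilon$ and $\delta'=t+k\delta$. We may assume $t<1$, since otherwise the claimed bounds are trivial. For each position $j$, we construct a mechanism $\cM^{(j)}$ that is $\epsilon$-differentially private with respect to row $j$ and within total variation $\delta'$ of $\cM$ on every input.

Fix the other rows, and let $p_v$ be the output density of $\cM$ when row $j$ equals $v$. Put
\[
p_v'=\min\Bigl\{p_v,\ e^\epsilon\min_{v'}p_{v'}\Bigr\}.
\]
These functions are within a factor $e^\epsilon$ of each other. The mass removed from $p_v$ is at most $\sum_{v'}\int(p_v-e^\epsilon p_{v'})_+\le k\delta$. Let $\cM^{(j)}$ have density $(1-t)p_v'$, with the remaining mass on a new symbol. That mass lies in $[t,t+k\delta]$, so it varies with $v$ by a factor of at most $1+\epsilon\le e^\epsilon$. This gives both required properties.

Step $s$ of Appendix~\ref{app:hybrid} uses privacy only in position $J_s$. Hence \eqref{eq:four}, and the one-step inequality of part (b), hold when $Y$ is produced by $\cM^{(J_s)}$. Returning to $\cM$ changes each mean squared error by at most $\delta'L^2$, because optimal estimators take values in the interval containing the range of $q$. These inequalities therefore hold for $\cM$ with a loss of at most $4\delta'L^2$, and so do \eqref{eq:rec1} and \eqref{eq:rec2}. The weights in each step sum to one, so the total loss in Lemma~\ref{lem:hybrid} is at most $4n\delta'L^2$. The lower bounds in the three theorems use the privacy of $\cM$ only through that lemma.
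\end{proof}

\end{document}
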